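# The combination of mixed variational inequality problems for accretive mappings: a characterization of Hilbert spaces among smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khuangsatung and Kangtunyakarn proved that if two mixed variational inequalities with inverse strongly monotone mappings in a Hilbert space have a common solution, then their common solutions are exactly the solutions of any proper convex combination. In this paper, we determine how far this identity extends to inverse strongly accretive mappings in a real smooth Banach space. Every such space that is not a Hilbert space contains a counterexample made of a triangle, two constant mappings, and a linear function. When the function is absent, the identity holds on all closed convex sets exactly in Hilbert spaces and in strictly convex spaces of dimension at most two. Still without the function, it holds on every convex nonexpansive retract of a reflexive, strictly convex, smooth space. Conversely, in $L^p$, $1<p<\infty$, and in strictly convex 2-uniformly smooth spaces, a closed convex set is a nonexpansive retract whenever the identity holds on all its triangles. A norm built from the Weierstrass function shows that smoothness and strict convexity do not suffice for this converse.

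**Keywords:** Mixed variational inequality problems; Inverse strongly accretive mappings; Nonexpansive retracts; Characterization of Hilbert spaces

## 1 Introduction

Let $X$ be a real smooth Banach space, and let $J:X\to X^*$ be its duality mapping, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Let $C\subseteq X$ be nonempty, closed, and convex. A mapping $A:C\to X$ is called *inverse strongly accretive* if, for some $\alpha>0$,

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

The set $C$ is a *nonexpansive retract* if some nonexpansive mapping of $X$ onto $C$ fixes every point of $C$.

Given a proper, convex, lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$, the mixed variational inequality problem asks for $x\in C\cap\operatorname{dom}f$ such that

$$\langle Ax,J(y-x)\rangle+f(y)-f(x)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $VI(C,A,f)$ for its solution set, and $VI(C,A)$ when $f=0$. In a Hilbert space, $J$ is the identity and (1.1) is the problem of Lescarret [1] and Browder [2]. For $f=0$ in a Banach space, it was introduced by Aoyama, Iiduka, and Takahashi [3]. Common solutions of two such problems were approximated in [4].

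Kangtunyakarn [5] studied two variational inequalities in a Hilbert space through the single mapping $aA+(1-a)B$. In 2023, Khuangsatung and Kangtunyakarn [6, Lemma 2.5] treated mixed problems in this way. They proved that

$$VI(C,A,f)\cap VI(C,B,f)=VI\bigl(C,aA+(1-a)B,f\bigr),\quad\forall a\in(0,1),\tag{1.2}$$

if $X$ is a Hilbert space, $A$ and $B$ are inverse strongly monotone, and the left-hand side is nonempty. This identity lets their version of the intermixed algorithm of Yao, Kang, and Li [7] treat two problems with one resolvent step.

Some extensions of (1.2) are immediate. For inverse strongly monotone mappings into $X^*$, with the pairing $\langle y-x,Ax\rangle$, the proof in [6] needs no change. For strongly accretive mappings, (1.2) follows from uniqueness of the solution. The general accretive case is different, because the proof in [6] splits $y-x$ into two summands and $J$ need not be additive.

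We say that $(C,f)$ has the *combination property* if (1.2) holds for all inverse strongly accretive $A,B:C\to X$ whose problems have a common solution. We say that $C$ has this property if $(C,0)$ has it.

**Question.** In which smooth Banach spaces, and on which sets, does the combination property hold?

We settle the question for spaces, and give a sufficient condition and a partial converse for sets.

1. All pairs $(C,f)$ have the property if and only if $X$ is a Hilbert space (Theorem 3.1).
2. All sets $C$ have it if and only if $X$ is a Hilbert space or is strictly convex with $\dim X\le2$ (Theorem 3.2).
3. If $X$ is reflexive and strictly convex, every closed convex nonexpansive retract has it (Theorem 3.3).
4. Suppose, in addition, that $J$ satisfies a bounded-variation condition, as it does in $L^p$, $1<p<\infty$. Then all closed convex subsets of a closed convex set have the property exactly when all of them are nonexpansive retracts (Theorem 3.4).

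The closest geometric results concern retractions: Kakutani's theorem on norm-one projections [8], Karlovitz's theorem on planes [9], and Bruck's characterization of Hilbert spaces by nonexpansive retracts [10]. We use the first two. They do not by themselves give Theorem 3.2, since a plane can have the combination property on all its closed convex subsets without being a retract (Example 5.3). Our proof avoids such planes by using the fact that the gradient of a convex function has bounded variation on almost every line.

Section 2 contains the tools, including the construction of the triangles. The four theorems are proved in Sect. 3. In Sect. 4, we apply Theorem 3.3 to the intermixed algorithm, and Sect. 5 gives explicit examples.

## 2 Preliminary

Throughout, $X$ is a real smooth Banach space, and closed convex sets are nonempty. A *plane* is a two-dimensional linear subspace. A *triangle* is the convex hull of three affinely independent points. We identify a constant mapping with its value; such a mapping is inverse strongly accretive.

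We use the following standard facts (see [11]). We have $J(\lambda x)=\lambda Jx$ for every real $\lambda$. The function $x\mapsto\langle u,Jx\rangle$ is continuous, and

$$\frac{d}{dt}\,\frac12\|x+tu\|^2=\langle u,J(x+tu)\rangle.\tag{2.1}$$

By convexity, it follows that

$$\langle u,Jx\rangle=0\quad\Longleftrightarrow\quad\|x+tu\|\ge\|x\|\ \text{ for all }t\in\mathbb R.\tag{2.2}$$

If $X$ is strictly convex, then $J$ is strictly monotone: $\langle x-y,Jx-Jy\rangle>0$ for $x\ne y$. In this case, for nonzero $d,e$ with $\langle e,Jd\rangle=0$, comparison of the points $sd+te$ and $sd$ gives

$$\langle e,J(sd+te)\rangle>0,\quad\forall s\in\mathbb R,\ t>0.\tag{2.3}$$

The space is *2-uniformly smooth* if, for some $c_X>0$,

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+c_X\|y\|^2,\quad\forall x,y\in X.\tag{2.4}$$

Such a space is uniformly smooth and reflexive, and its duality mapping is Lipschitz continuous (see [12]).

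**Lemma 2.1** ([8, 9])

(i) *A real normed space of dimension at least three is an inner product space if each of its planes is the range of a linear projection of norm one.*

(ii) *Every closed convex subset of a normed space of dimension at most two is a nonexpansive retract.*

The next lemma is the part of the argument in [6] that does not use additivity of $J$.

**Lemma 2.2** *Let $A,B:C\to X$ be inverse strongly accretive, let $a\in(0,1)$, and put $M=aA+(1-a)B$. If $p\in VI(C,A,f)\cap VI(C,B,f)$ and $q\in VI(C,M,f)$, then $Aq=Ap$, $Bq=Bp$, and*

$$\langle Ap,J(q-p)\rangle=\langle Bp,J(q-p)\rangle=f(p)-f(q).$$

*Proof* A common solution solves the combined problem. Hence

$$\langle Mp,J(q-p)\rangle\ge f(p)-f(q)\ge\langle Mq,J(q-p)\rangle.\tag{2.5}$$

If $\alpha,\beta$ are the constants of $A,B$, this gives

$$a\alpha\|Aq-Ap\|^2+(1-a)\beta\|Bq-Bp\|^2\le0.$$

Thus $Aq=Ap$ and $Bq=Bp$, and equality holds throughout (2.5). The first inequality in (2.5) is a proper convex combination of the corresponding inequalities for $A$ and $B$. Both are therefore equalities. □

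**Lemma 2.3** *Let $d,e\in X$ be linearly independent, and put $\Pi^+=\{sd+te:s\in\mathbb R,\ t>0\}$. For $v_0\in\Pi^+$ and $\eta>0$, let*

$$\Delta=\operatorname{conv}\{0,\ d,\ d+\eta v_0\}.$$

*Let $u\in X$ and $f\in X^*$, put $h(v)=\langle u,Jv\rangle+f(v)$, and assume that $h(d)=0$.*

(i) *If $h(d+te)>0$ for all small $t>0$ and $h(v_0)<0$, then $VI(\Delta,u,f)=\{0\}$ for all small $\eta$.*

(ii) *If $h>0$ on $\Pi^+$, then $VI(\Delta,u,f)=[0,d]$ for every $\eta$.*

*Proof* A point $x\in\Delta$ is a solution exactly when $h(y-x)\ge0$ for all $y\in\Delta$. Also, $h(\lambda v)=\lambda h(v)$ for all real $\lambda$.

In both cases, $h=0$ on $[0,d]$ and $h>0$ on $\Delta\setminus[0,d]$. For (i), this holds because each point of the latter set is a positive multiple of some $d+te$ with $0<t=O(\eta)$. Hence $0$ is a solution, and the test point $y=0$ excludes every $x\notin[0,d]$.

Let $x=\sigma d$ with $0<\sigma\le1$. In case (i), the point $y=\sigma(d+\eta v_0)\in\Delta$ gives $h(y-x)=\sigma\eta h(v_0)<0$. In case (ii), every $y-x$ with $y\in\Delta$ lies in $\Pi^+\cup\mathbb Rd$, where $h\ge0$. □

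The following alternative is our main tool for $f=0$.

**Lemma 2.4** *Let $X$ be strictly convex, let $\Pi=\operatorname{span}\{x,y\}$ be a plane, and let $u\in X$. Assume that $t\mapsto\langle u,J(x+ty)\rangle$ has bounded variation on some nondegenerate interval. Then at least one of the following holds.*

(i) *There is $u'\in\Pi$ such that $\langle u-u',Jv\rangle=0$ for all $v\in\Pi$.*

(ii) *There is a triangle $\Delta\subset\Pi$ with a side $[0,d]$ such that, for every $a\in(0,1)$, some constant mappings $A,B$ satisfy*

$$VI(\Delta,A)\cap VI(\Delta,B)=\{0\},\qquad VI\bigl(\Delta,aA+(1-a)B\bigr)=[0,d].$$

*Proof* First, we choose the side $[0,d]$. Put $v(t)=x+ty$. After replacing $x$ by another point of this line and shrinking the interval, we may assume that the interval is $[-\tau,\tau]$ and that

$$b(t):=\langle x,Jv(t)\rangle>0$$

on it. The function $\langle y,Jv(t)\rangle$ is monotone, so $b(t)=\|v(t)\|^2-t\langle y,Jv(t)\rangle$ has bounded variation. Define

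$$\rho(t)=\frac{\langle y,Jv(t)\rangle}{b(t)},\qquad g(t)=\frac{\langle u,Jv(t)\rangle}{b(t)}.$$

If $\rho(t)=\rho(t')$, then $J(v(t)/b(t))$ and $J(v(t')/b(t'))$ agree on $\Pi$. Strict monotonicity of $J$ gives $v(t)/b(t)=v(t')/b(t')$, and so $t=t'$. The continuous function $\rho$ is therefore strictly monotone.

Since $g$ has bounded variation, so does $g\circ\rho^{-1}$. By Lebesgue's theorem, $g\circ\rho^{-1}$ has a finite derivative $c_1$ at some interior point $\rho(t_0)$. Put $c_0=g(t_0)-c_1\rho(t_0)$ and

$$d=v(t_0),\qquad e=y-\rho(t_0)x,\qquad w=u-c_0x-c_1y.$$

Then

$$\begin{aligned}\langle e,Jv(t)\rangle&=b(t)\bigl(\rho(t)-\rho(t_0)\bigr),\\ \langle w,Jv(t)\rangle&=b(t)\bigl(g(t)-c_0-c_1\rho(t)\bigr)=o\bigl(|\rho(t)-\rho(t_0)|\bigr)\quad(t\to t_0).\end{aligned}\tag{2.6}$$

In particular, $\langle e,Jd\rangle=\langle w,Jd\rangle=0$. Since $d$ and $e$ are nonzero, they form a basis of $\Pi$.

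Next, consider

$$k(v)=\frac{\langle w,Jv\rangle}{\langle e,Jv\rangle},\qquad v\in\Pi\setminus\mathbb Rd.$$

By (2.3) and homogeneity, $k$ is well defined, continuous, and unchanged when $v$ is multiplied by a nonzero real number. From (2.6),

$$\lim_{t\to0}k(d+te)=0.$$

Hence $k(sd+e)\to0$ as $s\to\pm\infty$, and $k$ is bounded. If $k\equiv0$, then (i) holds with $u'=c_0x+c_1y$.

Finally, suppose that $k\not\equiv0$. Multiplying $w$ by a real number, we arrange that $k(v_0)=-2$ for some $v_0\in\Pi^+$. Let $L=\sup|k|$ and put

$$A=e+w,\qquad B=\frac{aL}{1-a}\,e.$$

On $\Pi^+$, we have

$$\langle A,Jv\rangle=(1+k(v))\langle e,Jv\rangle,\qquad\langle aA+(1-a)B,Jv\rangle=a(1+k(v)+L)\langle e,Jv\rangle>0.$$

Lemma 2.3(i) gives a triangle, independent of $a$, with $VI(\Delta,A)=\{0\}$. By Lemma 2.3(ii), the solution sets for $B$ and for the combination both equal $[0,d]$. □

The next fact is a standard property of gradients of convex functions (cf. [13, Sect. 6.3]). We include its proof.

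**Lemma 2.5** *Let $x,y,u\in X$. For almost every $s\in[0,1]$, the function $t\mapsto\langle u,J(x+su+ty)\rangle$ has bounded variation on $[0,1]$.*

*Proof* The function $F(s,t)=\frac12\|x+su+ty\|^2$ is convex and continuously differentiable, and the function in the statement is $F_s(s,\cdot)$. Let $F^n$ be mollifications of $F$. They are convex, and $\nabla F^n\to\nabla F$ uniformly on $[0,1]^2$. Convexity gives $|F^n_{st}|\le\frac12(F^n_{ss}+F^n_{tt})$. Consequently,

$$\int_0^1\operatorname{Var}_{[0,1]}F^n_s(s,\cdot)\,ds=\iint_{[0,1]^2}|F^n_{st}|\le2\max_{[0,1]^2}|\nabla F^n|.$$

The right-hand side is bounded in $n$. Lower semicontinuity of the variation and Fatou's lemma give $\int_0^1\operatorname{Var}_{[0,1]}F_s(s,\cdot)\,ds<\infty$. □

**Lemma 2.6** *Suppose that $X$ is not strictly convex, and let $a\in(0,1)$. There are a triangle $\Delta$ with vertex $0$ and constant mappings $A,B$ such that*

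$$VI(\Delta,A)\cap VI(\Delta,B)=\{0\},\qquad VI\bigl(\Delta,aA+(1-a)B\bigr)=\Delta.$$

*Proof* Let $[x,y]$ be a nondegenerate segment in the unit sphere. The norming functional of its midpoint norms the whole segment, so $J$ is constant on it by smoothness. Put $w=x-y$ and $\Delta=\operatorname{conv}\{0,x,y\}$. Then $\langle w,Jv\rangle=0$ on $\Delta$.

Take $A=(1-a)w$ and $B=-aw$. The combination is zero, so every point of $\Delta$ solves it. A point $z$ is a common solution exactly when $\langle w,J(v-z)\rangle=0$ for all $v\in\Delta$. This holds for $z=0$. If $z\ne0$, then $v=z+\varepsilon w\in\Delta$ for some $\varepsilon\ne0$, and the pairing equals $\varepsilon\|w\|^2\ne0$. □

## 3 Main results

We begin with the mixed problem, for which the Hilbert space hypothesis of [6, Lemma 2.5] cannot be weakened within the class of smooth spaces.

**Theorem 3.1** *Let $X$ be a real smooth Banach space. Every pair $(C,f)$ has the combination property if and only if $X$ is a Hilbert space.*

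*If $X$ is not a Hilbert space, then for each $a\in(0,1)$ there are a triangle $\Delta$, a functional $f\in X^*$, and constant mappings $A,B$ such that $VI(\Delta,A,f)\cap VI(\Delta,B,f)$ is a single vertex, while $VI(\Delta,aA+(1-a)B,f)$ contains a whole side.*

*Proof* In a Hilbert space, the property is [6, Lemma 2.5]. Suppose that $X$ is not a Hilbert space. By Lemma 2.6, we may assume that $X$ is strictly convex. Choose $x,y$ that violate the parallelogram law. They are linearly independent, and the convex $C^1$ function

$$\varphi(t)=\tfrac12\|x+ty\|^2$$

is not a polynomial of degree at most two.

First, we show that there are $t_0,\tau_0\in\mathbb R$ such that $\varphi'$ has a finite derivative at $t_0$ and

$$\varphi(t_0+\tau_0)>\varphi(t_0)+\varphi'(t_0)\tau_0+\tfrac12\varphi''(t_0)\tau_0^2.\tag{3.1}$$

Assume the contrary, and fix a nondegenerate compact interval $I$. The set $E\subseteq I$ on which $\varphi'$ has a finite derivative has full measure. Put $\mu=\inf_E\varphi''$. Since $\varphi'$ is nondecreasing,

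$$\varphi'(t)-\varphi'(s)\ge\int_s^t\varphi''\ge\mu(t-s)\quad\text{for }s<t\text{ in }I.$$

Thus $\tilde\varphi(t)=\varphi(t)-\mu t^2/2$ is convex on $I$. Given $\varepsilon>0$, choose $t_0\in E$ with $\varphi''(t_0)\le\mu+\varepsilon$. The failure of (3.1) gives

$$0\le\tilde\varphi(t)-\tilde\varphi(t_0)-\tilde\varphi'(t_0)(t-t_0)\le\tfrac12\varepsilon|I|^2,\quad\forall t\in I.$$

So $\tilde\varphi$ is a uniform limit of affine functions on $I$, and is affine there. Then $\varphi$ is quadratic on every interval, a contradiction.

Next, with $t_0$ as in (3.1), put

$$d=x+t_0y,\qquad c=\frac{\varphi'(t_0)}{2\varphi(t_0)},\qquad e=y-cd,\qquad\kappa=\varphi''(t_0)-c\varphi'(t_0).$$

We have $d+\tau y=(1+c\tau)d+\tau e$. By (2.1),

$$\langle e,J(d+\tau y)\rangle=(1+c\tau)\varphi'(t_0+\tau)-2c\varphi(t_0+\tau)=\kappa\tau+o(\tau).$$

Hence $\langle e,Jd\rangle=0$, and homogeneity gives

$$\lim_{t\to0}\frac{\langle e,J(d+te)\rangle}{t}=\kappa.\tag{3.2}$$

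By (2.3), $\kappa\ge0$.

We claim that $\langle e,J(s_0d+e)\rangle>\kappa$ for some $s_0\in\mathbb R$. Otherwise, $\langle e,J(sd+te)\rangle\le\kappa t$ for all $s$ and all $t>0$. Integration in $t$ gives

$$\tfrac12\|sd+te\|^2\le s^2\varphi(t_0)+\tfrac12\kappa t^2$$

for $t\ge0$, and then for all $t$ by symmetry of the norm. At $(s,t)=(1+c\tau_0,\tau_0)$, the two sides equal the respective sides of (3.1). This contradiction proves the claim.

Finally, put $v_0=s_0d+e$ and choose $\lambda$ with $\kappa<\lambda<\langle e,Jv_0\rangle$. By the Hahn–Banach theorem, there is $f\in X^*$ with $f(d)=0$ and $f(e)=\lambda$. Take

$$A=-e,\qquad B=\frac{a}{1-a}\,e,$$

so that $aA+(1-a)B=0$. By (3.2) and the choice of $\lambda$, Lemma 2.3(i) gives a triangle with $VI(\Delta,A,f)=\{0\}$. By (2.3) and Lemma 2.3(ii),

$$VI(\Delta,B,f)=VI(\Delta,0,f)=[0,d].$$

This is the required example. □

For $f=0$, the only additional spaces are the strictly convex planes.

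**Theorem 3.2** *Let $X$ be a real smooth Banach space. Every closed convex subset of $X$ has the combination property if and only if $X$ is a Hilbert space, or $X$ is strictly convex and $\dim X\le2$. In every other case, the example in Theorem 3.1 can be taken with $f=0$.*

*Proof* First, we prove sufficiency. The Hilbert case is contained in [6, Lemma 2.5] and includes $\dim X\le1$. Let $X$ be strictly convex of dimension two. Take $p,q$ as in Lemma 2.2 with $f=0$, and suppose that $d=q-p\ne0$.

Let $e$ span the kernel of $Jd$. By Lemma 2.2, $Ap=Aq$ and $Bp=Bq$ are multiples of $e$. By (2.3), $\langle e,J(sd+te)\rangle$ has the sign of $t$. For each $y\in C$, the vectors $y-p$ and $y-q$ have the same $e$-coordinate. Hence $q$ solves both problems because $p$ does.

Next, we construct the example in the remaining cases. By Lemma 2.6, we may assume that $X$ is strictly convex, is not a Hilbert space, and has dimension at least three. Choose a three-dimensional subspace $Y$ in which the parallelogram law fails. By Lemma 2.1(i), some plane $\Pi_0=\operatorname{span}\{x,y\}$ in $Y$ is not the range of a norm-one projection on $Y$. Fix $u\in Y\setminus\Pi_0$ and put

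$$\Pi_s=\operatorname{span}\{x+su,\ y\}.$$

For all small $s$, the plane $\Pi_s$ is not such a range either. Indeed, norm-one projections onto $\Pi_{s_n}$ with $s_n\to0$ would have a convergent subsequence. Its limit would be a norm-one projection of trace two that fixes $x$ and $y$, and so would have range $\Pi_0$.

By Lemma 2.5, we can choose such a small $s$ for which Lemma 2.4 applies to $\Pi_s$ and $u$. Suppose that alternative (i) of that lemma holds. Then $u-u'\in Y\setminus\Pi_s$, and (2.2) shows that the projection of $Y$ onto $\Pi_s$ along $u-u'$ has norm one. This is impossible. Therefore alternative (ii) holds. □

The iterative methods of [3, 4] work on nonexpansive retracts. We now show that the identity with $f=0$ does hold on these sets.

**Theorem 3.3** *Let $X$ be reflexive, strictly convex, and smooth. Every closed convex nonexpansive retract $C$ of $X$ has the combination property.*

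*Proof* Take $p,q$ as in Lemma 2.2 with $f=0$. After a translation, we may assume that $p=0$ and $q=d\ne0$. Let $w$ be either $Ap=Aq$ or $Bp=Bq$. Then

$$\langle w,Jv\rangle\ge0\quad\forall v\in C,\qquad\langle w,Jd\rangle=0.\tag{3.3}$$

We have to prove that $\langle w,J(v-d)\rangle\ge0$ for all $v\in C$.

Fix $\varepsilon>0$ and put $z=d-\varepsilon w$. For each integer $n\ge1$, the set $nC$ contains $C$ and is the range of a nonexpansive retraction $R_n$. Define

$$Y_n=\{y\in nC:\ \|v-y\|\le\|v-z\|\ \text{ for all }v\in nC\}.$$

This closed convex set contains $R_nz$. By reflexivity, it has an element $y_n$ of least norm.

First, we show that $\|y_n\|\le\|d\|$. For $t\in[0,1]$ and $v\in nC$,

$$\bigl\|v-R_n\bigl(y_n+t(z-y_n)\bigr)\bigr\|\le(1-t)\|v-y_n\|+t\|v-z\|\le\|v-z\|.$$

Thus $R_n(y_n+t(z-y_n))\in Y_n$. Since $R_n0=0$, minimality gives $\|y_n\|\le\|y_n+t(z-y_n)\|$. Letting $t\downarrow0$ and using (2.1), we obtain $\langle z-y_n,Jy_n\rangle\ge0$. Since $y_n/n\in C$, it follows from (3.3) that

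$$\|y_n\|^2\le\langle d,Jy_n\rangle-\varepsilon\langle w,Jy_n\rangle\le\|d\|\,\|y_n\|.$$

Next, we show that $y_n\rightharpoonup d$. Taking $v=nd$ in the definition of $Y_n$ gives

$$n\|d\|^2-\langle y_n,Jd\rangle\le\|d\|\,\|nd-y_n\|\le\|d\|\,\|(n-1)d+\varepsilon w\|=(n-1)\|d\|^2+o(1).$$

The last equality holds because the derivative of the norm at $d$ in the direction $w$ is zero. Hence every weak cluster point $y$ of $\{y_n\}$ satisfies

$$\|y\|\le\|d\|,\qquad\langle y,Jd\rangle\ge\|d\|^2.$$

Strict convexity forces $y=d$. By reflexivity, $y_n\rightharpoonup d$.

Finally, for $v\in C$, weak lower semicontinuity of the norm yields

$$\|v-d\|\le\liminf_{n\to\infty}\|v-y_n\|\le\|v-d+\varepsilon w\|.$$

This holds for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ and using (2.1), we conclude that $\langle w,J(v-d)\rangle\ge0$. □

For the converse, we use the following condition on $X$.

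**(BV)** For every $u\in X$ and all linearly independent $x,y\in X$, the function $t\mapsto\langle u,J(x+ty)\rangle$ has bounded variation on $[0,1]$.

**Theorem 3.4** *Let $X$ be reflexive, strictly convex, and smooth, and assume* (BV). *Let $D\subseteq X$ be closed and convex, and let $Y$ be the closed linear span of $D-D$. The following are equivalent.*

(a) *Every closed convex subset of $D$ has the combination property.*

(b) *Every triangle in $D$ has the combination property.*

(c) *$Y$ is the range of a linear projection on $X$ of norm at most one, and either $Y$ is a Hilbert space or $\dim Y\le2$.*

(d) *Every closed convex subset of $D$ is a nonexpansive retract of $X$.*

*Proof* The implication (a)⇒(b) is trivial, and (d)⇒(a) is Theorem 3.3. For (c)⇒(d), translate $D$ into $Y$. Then follow the projection onto $Y$ by the metric projection in $Y$ or by the retraction of Lemma 2.1(ii).

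It remains to prove (b)⇒(c). Put $Y_0=\operatorname{span}(D-D)$. If $\dim Y_0\le1$, the Hahn–Banach theorem gives (c). Assume that $\dim Y_0\ge2$, and let $\Pi\subseteq Y_0$ be a plane.

The plane $\Pi$ lies in the span of the differences of finitely many points of $D$. Let $z$ be a relative interior point of their convex hull. For each triangle $\Delta\subset\Pi$, we have $z+\varepsilon\Delta\subseteq D$ for small $\varepsilon>0$. For constant mappings, solution sets are carried along by this translation and dilation. Thus (b) excludes alternative (ii) of Lemma 2.4. By (BV), alternative (i) holds for every $u\in X$.

It follows that $\{w:\langle w,Jv\rangle=0\ \forall v\in\Pi\}$ has codimension at most two. Hence $J\Pi$ lies in a subspace of $X^*$ of dimension at most two. Since $J$ is injective and homogeneous, it maps independent pairs to independent pairs. Therefore

$$J(\operatorname{span}\{x,y\})\subseteq\operatorname{span}\{Jx,Jy\},\quad\forall x,y\in Y_0.$$

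Let $F\subseteq Y_0$ be a subspace with basis $x_1,\dots,x_k$. By induction, $JF\subseteq\operatorname{span}\{Jx_1,\dots,Jx_k\}$. The subspace $Z=\bigcap_i\ker Jx_i$ has codimension at most $k$, and (2.2) gives $\|v+w\|\ge\|v\|$ for $v\in F$ and $w\in Z$. Thus $X=F\oplus Z$, and the corresponding projection $P_F$ has norm at most one.

Order these subspaces by inclusion. Since $X$ is reflexive, the net $(P_F)$ has a cluster point $P$ in the weak operator topology. This operator has norm at most one, maps $X$ into $Y$, and fixes $Y_0$. It is therefore a projection onto $Y$. If $\dim Y_0\ge3$, Lemma 2.1(i) shows that $Y_0$ is an inner product space, so $Y$ is a Hilbert space. □

**Corollary 3.5** *The equivalences of Theorem 3.4 hold in every strictly convex 2-uniformly smooth Banach space and in every real $L^p$ space, $1<p<\infty$.*

*Proof* These spaces are reflexive, strictly convex, and smooth. In the first case, (BV) holds because $J$ is Lipschitz continuous. In $L^p$,

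$$\langle u,J(x+ty)\rangle=\|x+ty\|^{2-p}\int u\,|x+ty|^{p-1}\operatorname{sgn}(x+ty).$$

For independent $x,y$, the first factor is Lipschitz continuous on $[0,1]$. Splitting the integral according to the sign of $uy$ writes it as a difference of two nondecreasing functions of $t$. Hence (BV) holds. □

## 4 Applications

In this section, we use Theorem 3.3 to carry the intermixed algorithm of [6] to Banach spaces. We treat the case in which both convex functions are the indicator of $C$ and the contractions map $C$ into itself. Theorem 3.3 identifies the limit. The rest of the proof is the usual viscosity argument [14], applied in a product space.

Recall that a retraction $Q$ onto a closed convex subset $F$ of a smooth space is sunny and nonexpansive exactly when

$$\langle u-Qu,J(v-Qu)\rangle\le0,\quad\forall v\in F,\tag{4.1}$$

for all $u$ in its convex domain [15]. At most one point $Qu\in F$ satisfies (4.1).

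**Lemma 4.1** (cf. [14, 16]) *Let $E$ be a closed convex subset of a uniformly smooth Banach space, and let $W:E\to E$ be nonexpansive with a fixed point. There is a sunny nonexpansive retraction $Q$ of $E$ onto $\operatorname{Fix}(W)$. If $u\in E$ and $\{\xi_n\}\subseteq E$ is bounded with $\xi_n-W\xi_n\to0$, then*

$$\limsup_{n\to\infty}\langle u-Qu,J(\xi_n-Qu)\rangle\le0.$$

*Proof* Reich's theorem [16] states that $Q$ exists and that the points $u_t=tu+(1-t)Wu_t$ converge to $Qu$ as $t\downarrow0$. Since $W$ is nonexpansive,

$$\Bigl\langle\frac{t}{1-t}(u-u_t)-(\xi_n-W\xi_n),\ J(u_t-\xi_n)\Bigr\rangle\ge0.$$

Thus $\limsup_n\langle u-u_t,J(\xi_n-u_t)\rangle\le0$. Let $t\downarrow0$ and use the uniform continuity of $J$ on bounded sets. □

**Lemma 4.2** ([17]) *Let $0\le s_{n+1}\le(1-\lambda_n)s_n+\lambda_nr_n+\varepsilon_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup r_n\le0$, and $\sum|\varepsilon_n|<\infty$. Then $s_n\to0$.*

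**Theorem 4.3** *Let $X$ be strictly convex and satisfy* (2.4). *Let $Q_C$ be a sunny nonexpansive retraction of $X$ onto a closed convex set $C$. For $i=1,2$, let $A_i,B_i:C\to X$ be inverse strongly accretive with constant $\delta_i$, let $T_i:C\to C$ be nonexpansive, and let $g_i:C\to C$ be a contraction with constant $\sigma<1$. Assume that*

$$\Omega_i=\operatorname{Fix}(T_i)\cap VI(C,A_i)\cap VI(C,B_i)\ne\emptyset.$$

*For $a_i,b_i\in(0,1)$ and $0<\gamma_i\le2\delta_i/c_X$, put*

$$S_i=b_iI+(1-b_i)T_i,\qquad K_i=Q_C\bigl(I-\gamma_i(a_iA_i+(1-a_i)B_i)\bigr).$$

*Starting from $x_1,y_1\in C$, define*

$$\begin{cases}x_{n+1}=(1-\beta_n)S_1x_n+\beta_n\bigl(\alpha_ng_1(y_n)+(1-\alpha_n)K_1x_n\bigr),\\ y_{n+1}=(1-\beta_n)S_2y_n+\beta_n\bigl(\alpha_ng_2(x_n)+(1-\alpha_n)K_2y_n\bigr),\end{cases}\tag{4.2}$$

*where $\alpha_n,\beta_n\in[0,1]$ satisfy*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

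(ii) *$0<\inf\beta_n\le\sup\beta_n<1$;*

(iii) *$\sum\bigl(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\bigr)<\infty$.*

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to points $x^*\in\Omega_1$ and $y^*\in\Omega_2$ such that*

$$\langle g_1(y^*)-x^*,J(v-x^*)\rangle\le0\quad\forall v\in\Omega_1,\qquad\langle g_2(x^*)-y^*,J(v-y^*)\rangle\le0\quad\forall v\in\Omega_2.$$

*Proof* First, put $M_i=a_iA_i+(1-a_i)B_i$. By convexity of $\|\cdot\|^2$, this mapping is inverse strongly accretive with constant $\delta_i$. From (2.4),

$$\|(I-\gamma_iM_i)x-(I-\gamma_iM_i)y\|^2\le\|x-y\|^2-\gamma_i(2\delta_i-c_X\gamma_i)\|M_ix-M_iy\|^2.$$

So $K_i$ is nonexpansive. By (4.1) and Theorem 3.3,

$$\operatorname{Fix}(K_i)=VI(C,M_i)=VI(C,A_i)\cap VI(C,B_i).$$

Next, give $X\times X$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. It is strictly convex and satisfies (2.4). On $C\times C$, define $S=S_1\times S_2$, $K=K_1\times K_2$, and the $\sigma$-contraction $G(x,y)=(g_1(y),g_2(x))$.

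By (ii) and (iii), $\beta_n\to\beta\in(0,1)$. Put $W=(1-\beta)S+\beta K$. In a strictly convex space, a proper convex combination of nonexpansive mappings with a common fixed point fixes only their common fixed points [18]. Hence $\operatorname{Fix}(W)=\Omega_1\times\Omega_2$. Let $Q$ be given by Lemma 4.1, and let $p=(x^*,y^*)$ be the fixed point of the contraction $QG$. By (4.1), it satisfies the two inequalities in the statement.

With $\xi_n=(x_n,y_n)$, the iteration reads $\xi_{n+1}=\Phi_n\xi_n$, where

$$\Phi_n=(1-\beta_n)S+\alpha_n\beta_nG+(1-\alpha_n)\beta_nK.$$

This mapping has Lipschitz constant at most $1-\lambda_n$, where $\lambda_n=(1-\sigma)\alpha_n\beta_n$. Also, $\Phi_np-p=\alpha_n\beta_n(Gp-p)$. By induction,

$$\|\xi_n-p\|\le\max\Bigl\{\|\xi_1-p\|,\ \frac{\|Gp-p\|}{1-\sigma}\Bigr\}.$$

Consequently, for some constant $L$,

$$\|\xi_{n+1}-\xi_n\|\le(1-\lambda_n)\|\xi_n-\xi_{n-1}\|+L\bigl(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|\bigr).$$

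Lemma 4.2 gives $\xi_{n+1}-\xi_n\to0$. Since $\Phi_n\xi_n-W\xi_n\to0$, we obtain $\xi_n-W\xi_n\to0$.

Finally, the inequality $\|x+u\|^2\le\|x\|^2+2\langle u,J(x+u)\rangle$ gives

$$\|\xi_{n+1}-p\|^2\le(1-\lambda_n)\|\xi_n-p\|^2+2\alpha_n\beta_n\langle Gp-p,J(\xi_{n+1}-p)\rangle.$$

Lemmas 4.1 and 4.2 show that $\xi_n\to p$. □

## 5 Examples

The first two examples make Theorems 3.1 and 3.2 explicit in $\ell_4$, where $Jv=\|v\|^{-2}(v_i^3)_i$ for $v\ne0$. The third shows that (BV) cannot be omitted from Theorem 3.4.

**Example 5.1** Let $X=\ell_4^2$ and $C=\{(s,t):0\le t\le s\le1\}$. Take $A=(0,-1)$, $B=0$, and $f(s,t)=\frac34t$. For $v=(s,t)\ne0$,

$$\langle aA+(1-a)B,Jv\rangle+f(v)=t\Bigl(\frac34-\frac{at^2}{\sqrt{s^4+t^4}}\Bigr).$$

For $v\in C$ and $a\in[0,1]$, the bracket is at least $\frac34-\frac1{\sqrt2}>0$. Hence $0$ is a solution and no point with $t>0$ is one. A point $(s,0)$ with $s>0$ is a solution exactly when $a\le\frac34$, the vertical direction being the worst.

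Thus the only common solution is $0$, whereas the combination has solution set $[0,1]\times\{0\}$ for every $a\le\frac34$. By Theorem 3.2, no such example with $f=0$ exists in this space.

**Example 5.2** Let $X=\ell_4^3$, $d=(1,1,1)$, $e=(1,-1,0)$, and $C=\operatorname{conv}\{0,d,e\}$. Take $f=0$, $A=(3,1,-4)$, and $B=e$. For $v=sd+te$,

$$\|v\|^2\langle aA+(1-a)B,Jv\rangle=2t(3s^2+6ast+t^2).$$

As before, $0$ is a solution for all $a\in[0,1]$, and every solution lies in $[0,d]$.

At a point strictly between $0$ and $d$, all directions with $t\ge0$ are feasible. Such a point is a solution exactly when $3s^2+6as+1\ge0$ for all $s$, that is, when $a\le1/\sqrt3$. At $d$, the feasible directions satisfy $s\le-t\le0$. The minimum of $3s^2+6as+1$ over $s\le-1$ is $4-6a$. This gives Table 1.

**Table 1** The solution sets in Example 5.2, where the only common solution is $0$

| Weight | $VI(C,aA+(1-a)B)$ |
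|---|---|
| $0\le a\le1/\sqrt3$ | $[0,d]$ |
| $1/\sqrt3<a\le2/3$ | $\{0,d\}$ |
| $2/3<a\le1$ | $\{0\}$ |

**Example 5.3** *There is a smooth, strictly convex norm on $\mathbb R^3$ for which every closed convex subset of $\Pi=\mathbb R^2\times\{0\}$ has the combination property, but $\Pi$ is not a nonexpansive retract.*

Consider the Weierstrass function

$$\psi(\theta)=\sum_{k=0}^\infty2^{-k}\cos(13^k\theta),$$

which satisfies $\psi(\theta+\pi)=-\psi(\theta)$. We need the following property.

**(W)** At every $\theta_0$, the difference quotients of $\psi$ are unbounded above and below as $\theta\to\theta_0$. They are also unbounded in absolute value on each side of $\theta_0$.

We recall Weierstrass's argument [19]. Given $m$, choose an integer $j$ with $|13^m\theta_0-j\pi|\le\pi/2$, and put $\theta_\pm=(j\pm1)\pi/13^m$. The terms with $k\ge m$ contribute to each of $\psi(\theta_\pm)-\psi(\theta_0)$ a number of sign $(-1)^{j+1}$ and modulus at least $2^{-m}$. The sum of the earlier terms has Lipschitz constant at most $\frac2{11}(\frac{13}2)^m$. Since $\theta_-<\theta_0<\theta_+$ and $|\theta_\pm-\theta_0|\le\frac{3\pi}2 13^{-m}$, the two quotients have opposite signs and modulus at least $(\frac2{3\pi}-\frac2{11})(\frac{13}2)^m$. This proves (W).

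First, we construct the norm. Put $\omega(\theta)=(\cos\theta,\sin\theta)$, and let $\chi$ be a smooth, even, compactly supported probability density on $\mathbb R^2$. For $(v,z)\in\mathbb R^2\times\mathbb R$, define the seminorms

$$N_0(v,z)=\max_\theta\bigl(v\cdot\omega(\theta)+z\psi(\theta)\bigr),\qquad N_1(v,z)=\int N_0(v+z\xi,z)\chi(\xi)\,d\xi.$$

For $z\ne0$, we have $N_1(v,z)=|z|N_1(v/z,1)$, and $N_1(\cdot,1)$ is a mollification. So $N_1$ is smooth off $\Pi$. At $(r\omega(\theta),0)$ with $r>0$, the maximizer defining $N_0$ is unique modulo $2\pi$. Hence $N_0$ is differentiable there, with gradient $(\omega(\theta),\psi(\theta))$. By dominated convergence and evenness of $\chi$, the same is true of $N_1$. Therefore

$$\|(v,z)\|^2=N_1(v,z)^2+|v|^2+z^2$$

defines a smooth, strictly convex norm, and

$$J(\omega(\theta),0)=(2\omega(\theta),\psi(\theta)).\tag{5.1}$$

Next, let $C\subseteq\Pi$ be closed and convex. Take $p,q$ as in Lemma 2.2 with $f=0$, and assume after translation that $p=0$ and $q=(r\omega(\theta_0),0)$ with $r>0$. Put $w_1=Ap=Aq$ and $w_2=Bp=Bq$, so that $\langle w_i,Jq\rangle=0$. If $C\subseteq\mathbb Rq$, this already shows that $q$ is a common solution.

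Otherwise, $C$ contains a triangle with side $[0,q]$. There is then a sign $\epsilon\in\{-1,1\}$ such that, for all small $t>0$, the direction $\omega(\theta_0+\epsilon t)$ is feasible at $0$ and the direction $-\omega(\theta_0-\epsilon t)$ is feasible at $q$. Define

$$h_i(\theta)=\langle w_i,J(\omega(\theta),0)\rangle,\qquad h=ah_1+(1-a)h_2.$$

The variational inequalities at $0$ and $q$ give

$$h_i(\theta_0)=0,\qquad h_i(\theta_0+\epsilon t)\ge0,\qquad h(\theta_0-\epsilon t)\le0.\tag{5.2}$$

By (5.1), $h_i$ is the sum of a smooth function and $\zeta_i\psi$, where $\zeta_i$ is the third coordinate of $w_i$. By (5.2), the difference quotients of $h$ at $\theta_0$ are all nonnegative or all nonpositive near $\theta_0$. Property (W) forces $a\zeta_1+(1-a)\zeta_2=0$. Thus $h$ is smooth, and

$$0\le ah_1(\theta_0+\epsilon t)\le h(\theta_0+\epsilon t)=O(t).$$

The one-sided part of (W) now gives $\zeta_1=0$, and hence $\zeta_2=0$. By (5.1), $v\mapsto\langle w_i,Jv\rangle$ is then linear on $\Pi$. For $y\in C$, we obtain

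$$\langle w_i,J(y-q)\rangle=\langle w_i,Jy\rangle-\langle w_i,Jq\rangle\ge0.$$

So $q$ is a common solution, and $C$ has the combination property.

Finally, suppose that $R$ is a nonexpansive retraction onto $\Pi$. Put $e_3=(0,0,1)$ and $w=e_3-Re_3$. Comparing $v+Re_3$ with $e_3$ gives $\|v\|\le\|v-w\|$ for every $v\in\Pi$. By scaling and (2.2), $\langle w,Jv\rangle=0$ on $\Pi$. Since the third coordinate of $w$ is $1$, formula (5.1) would make $\psi$ smooth. This contradicts (W).

## 6 Conclusion

For inverse strongly accretive mappings, the identity of [6, Lemma 2.5] characterizes Hilbert spaces among real smooth Banach spaces. With $f=0$, it also holds in strictly convex planes, and it fails on a triangle in every other non-Hilbert smooth space. In reflexive, strictly convex, smooth spaces, the identity with $f=0$ holds on all convex nonexpansive retracts, which yields the intermixed method of Theorem 4.3 when the space is also 2-uniformly smooth. Under (BV), requiring this identity on all closed convex subsets of a set is equivalent to requiring all of them to be nonexpansive retracts. Example 5.3 shows that this equivalence can fail without (BV).
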